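\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\hM}{\widehat{\mathcal M}}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\hP}{\widehat P}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\title{A Short Analysis of Active Exploration for\\ Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active Inverse Reinforcement Learning (IRL), an agent explores an unknown environment to find the rewards that explain an expert's advice. Lindner, Krause and Ramponi state that their algorithm AceIRL is $(\epsilon,\delta,n)$-correct with $n\le\tO(H^5R_{\max}^2SA/\epsilon^2)$. We give a proof of a few lines: with their definition of correctness and their estimators, one explicit reward makes the error zero for every $n$. Their theorem can also be read as a bound on the time at which the algorithm exits its loop. We show that this reading is false, already with one state, and we repair it. If half of the episodes are greedy and the batches are not too large, the stated rate holds for $\epsilon\le H^2R_{\max}/S$. It holds without this restriction on $S$ if the error bounds are also kept from increasing. The proofs use only textbook inequalities.
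\end{abstract}

\section{Introduction}

Inverse Reinforcement Learning \citep[IRL;][]{ng2000} asks which reward functions make an expert's behavior optimal. When neither the dynamics nor the expert's policy is known, the learner has to gather both by interaction. \citet{lindner2022} formalize this problem and propose the algorithm AceIRL. Their main result (Theorem~8) states that AceIRL returns an $(\epsilon,\delta,n)$-correct solution with
\begin{equation}\label{eq:claim}
n\le\tO\left(\min\left[\frac{H^5R^2SA}{\epsilon^2},\;
\frac{H^4R^2SA\,\epsilon_{\tau-1}^2}{\min_{s,a,h}\bigl(A^{*,h}_{\cM\cup r}(s,a)\bigr)^2\,\epsilon^2}\right]\right).
\end{equation}
Here $R=R_{\max}$ bounds the rewards, $A^{*,h}_{\cM\cup r}$ is the advantage function of the feasible reward closest to the estimate, and $\epsilon_{\tau-1}$ is the algorithm's accuracy estimate before its last iteration. An optimal action has advantage zero, so the second term is infinite and \eqref{eq:claim} reduces to the first.

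The original argument passes through more than twenty auxiliary results on simulation, error propagation, pseudo-counts and policy confidence sets. We use none of them. The theorem has two readings, and we treat them separately. By the definition of $(\epsilon,\delta,n)$-correctness, $n$ is an amount of data after which an optimality criterion holds. One may ask in addition that the algorithm's stopping test has succeeded by then.

Our results are as follows.
\begin{itemize}
\item We prove the theorem in the first sense, for AceIRL unchanged and for all parameters. In fact, the criterion holds with zero error at all times (Section~\ref{sec:feasible}).
\item We show that the theorem is false in the second sense. On a problem with one state and two actions, AceIRL draws at least $\epsilon^{-8/3+o(1)}$ samples before it stops (Section~\ref{sec:lower}).
\item We prove the stopping bound when at least half of the episodes are greedy, which includes the original AceIRL Greedy. For batches of moderate size, the bound is \eqref{eq:claim} plus a term of order $1/\epsilon$, and a standard clipping step removes that term (Section~\ref{sec:upper}).
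\item Our first result uses that the estimated expert policy is zero at unvisited states. We also give a short correctness proof, with a larger bonus, when it is filled in there (Section~\ref{sec:filled}).
\end{itemize}
Appendix~\ref{app:proofs} contains complete proofs.

\section{Related Work}

\citet{metelli2021} study how to estimate the feasible reward set with a generative model. \citet{metelli2023} point out that this set depends on the expert only through its support, and they prove minimax bounds in a Hausdorff metric. The work closest to our correctness proof is by \citet{zhao2024}, who observe that the criterion of \citet{lindner2022} does not effectively depend on the estimated transitions. They meet a stronger criterion with a different algorithm, for sufficiently small $\epsilon$, by a reduction to reward-free exploration. We use their observation to analyze AceIRL itself. The reward we construct is an instance of potential-based shaping \citep{ng1999}.

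AceIRL Greedy descends from the algorithms of \citet{fiechter1994} and \citet{kaufmann2021}. The delicate step in analyzing them is to compare the true and estimated transitions on a function that depends on the data. \citet{kaufmann2021} pay a factor $S$ for this step. \citet[Appendix~B.4]{lindner2022} use Hoeffding's inequality, which covers only a fixed function, so we need another argument. We take the $(1+1/H)$ recursion and the clipping step from \citet{azar2017}. Bonuses of order $1/n$ appear in \citet{menard2021}, and change of measure through the Hellinger distance is standard \citep[e.g.,][]{foster2021}. Sharing one union bound among all state-action pairs is an idea of \citet{zhang2024}, who apply it to profiles of visit counts. We apply it to orderings of the states, a variant that we have not seen elsewhere.

\section{Preliminaries}

We work in the setting of \citet{lindner2022}.

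\textbf{Environment.} Let $\cM=(\cS,\cA,P,H,s_0)$ have $S$ states, $A$ actions, transition model $P$, steps $h=0,\dots,H-1$ and initial state $s_0$. We write $x=(s,a)$ and $Pf(x)=\sum_{s'}P(s'|x)f(s')$. A reward function has values $r_h(x)\in[0,R]$, and $\cM\cup r$ is the resulting Markov decision process. The notation $\tO$ hides constants and logarithmic factors.

\textbf{Values and optimality.} A policy $\pi$ has values $Q^{\pi,h}=r_h+PV^{\pi,h+1}$ and $V^{\pi,h}(s)=\sum_a\pi_h(a|s)Q^{\pi,h}(s,a)$, with $V^{\pi,H}=0$. Replacing the average by a maximum defines $Q^{*,h}$ and $V^{*,h}$. An action is \emph{optimal} at $(h,s)$ if its advantage $Q^{*,h}(s,a)-V^{*,h}(s)$ is zero. The set $\Pi^*_{\cM\cup r}$ consists of the policies that use only optimal actions at every $(h,s)$. These definitions also apply when rows of $P$ sum to less than one.

\textbf{Estimators.} A sample at $(h,s)$ consists of an expert action drawn from $\pi^E_h(\cdot|s)$, the learner's action, and the next state. After $k$ iterations, let $n_k^h(x)$ count the visits to $x$ at step $h$, and let $N_k(x)=\sum_hn_k^h(x)$. The estimates are
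\[
\hP_k(s'|x)=\frac{\#\{\text{transitions }x\to s'\}}{\max(1,N_k(x))},\qquad
\hat\pi^E_{k,h}(a|s)=\frac{\#\{\text{expert chose $a$ at }(h,s)\}}{\max(1,\#\{\text{visits to }(h,s)\})}.
\]
Both are zero where there are no data. We write $\hM$ for the environment with transitions $\hP_k$.

\section{Correctness in Active IRL}

We first recall the criterion (Section~\ref{sec:definition}) and then show that it holds (Section~\ref{sec:feasible}).

\subsection{Problem Definition}\label{sec:definition}

\begin{definition}[Feasible Reward Sets]\label{def:feasible}
The \emph{exact feasible set} $\cR$ consists of the rewards $r$ for which every action in the support of $\pi^E$ is optimal in $\cM\cup r$. The \emph{recovered feasible set} $\hR$ is defined in the same way from $\hat\pi^E$ and $\hM$.
\end{definition}

Thus an unvisited state places no constraint on $\hR$. The same is true of the parametrization by which \citet[Lemma~4 and Theorem~5]{lindner2022} describe the recovered set. Section~\ref{sec:filled} treats other conventions.

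\begin{definition}[Optimality Criterion; \citealp{lindner2022}]\label{def:correct}
Let $d_r(\pi)=\max_a|Q^{*,0}_{\cM\cup r}(s_0,a)-Q^{\pi,0}_{\cM\cup r}(s_0,a)|$. An algorithm is \emph{$(\epsilon,\delta,n)$-correct} if, with probability at least $1-\delta$, the estimates from its $n$ samples satisfy
\begin{align}
\inf_{\hat r\in\hR}\ \sup_{\hat\pi\in\Pi^*_{\hM\cup\hat r}}d_r(\hat\pi)&\le\epsilon\quad\text{for all }r\in\cR,\tag{C1}\label{c1}\\
\inf_{r\in\cR}\ \sup_{\hat\pi\in\Pi^*_{\hM\cup\hat r}}d_r(\hat\pi)&\le\epsilon\quad\text{for all }\hat r\in\hR.\tag{C2}\label{c2}
\end{align}
\end{definition}

The original form of \eqref{c2} leaves $\hat\pi$ unspecified, and we take the worst choice. We omit its supremum over $\Pi^*_{\cM\cup r}$ because these policies all have the same Q-function.

\subsection{Feasible Rewards with Prescribed Optimal Actions}\label{sec:feasible}

The criterion sees $\hat r$ only through its optimal actions. Hence we do not need $\hat r$ to be close to $r$. It is enough to choose its optimal actions, and we can do so in any transition model.

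\begin{lemma}[Prescribed Optimal Actions]\label{lem:prescribe}
Take any nonnegative transition model with row sums at most one, and any nonempty sets $B_h(s)\subseteq\cA$. There is a reward with values in $[0,R]$ whose set of optimal actions at each $(h,s)$ is exactly $B_h(s)$.
\end{lemma}

Every action that the expert has recommended is optimal for every $r\in\cR$. So the data never prevent us from prescribing, in $\hM$, the optimal actions of $\cM\cup r$.

\begin{theorem}[AceIRL Correctness]\label{thm:correct}
For any exploration strategy, with probability one, the left-hand sides of \eqref{c1} and \eqref{c2} are zero at all times. In particular, the solution that AceIRL returns satisfies the criterion, and AceIRL is $(\epsilon,\delta,n)$-correct for every $n\ge0$, hence with $n$ as in \eqref{eq:claim}.
\end{theorem}

This is Theorem~8 of \citet{lindner2022} in the sense of Definition~\ref{def:correct}. It also shows how little that definition demands. In particular, the definition concerns the set $\hR$, and does not say that a given member of $\hR$ yields a good policy for the expert's actual reward.

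\section{Stopping Time of Active Exploration}

We now ask how many samples AceIRL draws before it stops. Throughout, $0<\epsilon\le HR$; note that $d_r\le HR$ always.

\subsection{The Algorithm}

Let $\ell(n)=\log(24SAH\max(1,n)^2/\delta)$. We read a fraction with denominator zero as $+\infty$. AceIRL uses the bonus and error bounds
\begin{gather}
C_k^h(x)=(H-h)R\,\min\Bigl(1,\sqrt{8\ell(n_k^h(x))/n_k^h(x)}\Bigr),\notag\\
E_k^h=\min\bigl((H-h)R,\;C_k^h+\hP_kW_k^{h+1}\bigr),\qquad
W_k^h(s)=\max_aE_k^h(s,a),\qquad W_k^H=0.\tag{EB}\label{eq:eb}
\end{gather}
Starting from $\epsilon_0=H/10$, iteration $k=0,1,\dots$ plays $N_E$ episodes and then computes an accuracy $\epsilon_{k+1}$. The loop exits at the first index $\tau$ with $\epsilon_\tau\le\epsilon/4$, having drawn $n_\tau=HN_E\tau$ samples.

\textbf{AceIRL Greedy.} This version plays actions that maximize $E_k^h(s,\cdot)$ and uses $\epsilon_k=W_k^0(s_0)$ for $k\ge1$.

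\textbf{Full AceIRL.} An arbitrary IRL algorithm selects $\hat r_k\in\hR$. Let $\hat\Pi_k$ contain the policies that are $10\epsilon_k$-optimal from $s_0$ in $\hM\cup\hat r_k$; initially all policies are admitted. Define $\hat E_k$ as in \eqref{eq:eb}, replacing the maximum over actions by $\max_{\pi\in\hat\Pi_{k-1}}\sum_a\pi_h(a|s)\hat E_k^h(s,a)$. The accuracy is $\epsilon_k=\max_a\hat E_k^0(s_0,a)$, and the exploration policy solves
\begin{equation}
\min_\pi\ \max_{\hat\pi\in\hat\Pi_{k-1}}\ \sum_a\hat\pi_0(a|s_0)\,\hat E^0_{k+1}(s_0,a\,|\,\pi).\tag{ACE}\label{eq:ace}
\end{equation}
The forecast $\hat E_{k+1}(\cdot\,|\,\pi)$ adds the expected visits in $N_E$ episodes of $\pi$ to the denominator $n_k^h(x)$ of the bonus.

\subsection{The Full Algorithm Can Stop Late}\label{sec:lower}

The stopping test needs every first action to be well explored, while \eqref{eq:ace} gives little weight to actions that look bad. This mismatch changes the rate.

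\begin{proposition}[Late Stopping]\label{prop:lower}
Let $S=H=R=1$ and $A=2$. Let the expert play action $1$, and let the IRL algorithm return $\hat r=(1,0)$. Fix $\delta$, $N_E$ and a rule for breaking ties, all independent of $\epsilon$. Then, almost surely, full AceIRL has $n_\tau\ge\epsilon^{-8/3+o(1)}$ as $\epsilon\to0$.
\end{proposition}

Hence \eqref{eq:claim} does not bound $n_\tau$ for Algorithm~1 of \citet{lindner2022}.\footnote{Their Appendix~B.5 also gives a second definition of $\epsilon_k$, which differs from the one in their Algorithm~1 and stopping rule (SP2). Our results on $n_\tau$ follow Algorithm~1. Theorem~\ref{thm:correct} covers both.} One might try to make the second term of \eqref{eq:claim} finite by minimizing over nonzero advantages only. The same example shows that this term would not bound $n_\tau$ under any exploration rule (Appendix~\ref{app:lower}).

\subsection{Sample Complexity with Greedy Episodes}\label{sec:upper}

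By Proposition~\ref{prop:lower}, the full algorithm has to be changed. We consider two changes, and leave the estimators and the bonus as they are.

\textbf{Safeguarding.} A run is \emph{safeguarded} if, for a fixed $m\ge N_E/2$, the first $m$ episodes of each iteration $k$ are greedy for $E_k$. The other episodes may follow \eqref{eq:ace} or any other rule, and either definition of $\epsilon_k$ above may be used. AceIRL Greedy is already safeguarded.

\textbf{Clipping.} A run is \emph{clipped} if, for $k\ge1$, the cap $(H-h)R$ in \eqref{eq:eb} is replaced by the previous value $E_{k-1}^h$, and likewise for $\hat E_k^h$. Here $E_0^h=\hat E_0^h=(H-h)R$.

\begin{theorem}[Sample Complexity]\label{thm:stop}
With probability at least $1-\delta$, a safeguarded run stops, satisfies \eqref{c1} and \eqref{c2}, and has
\[
n_\tau\le\tO\left(\frac{H^5R^2SA}{\epsilon^2}+\frac{H^3RSA\,(N_E+\chi S)}{\epsilon}\right),
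\]
where $\chi=0$ if the run is clipped and $\chi=1$ otherwise.
\end{theorem}

Some dependence on $N_E$ is unavoidable, since one iteration costs $HN_E$ samples; \citet[Appendix~B.4]{lindner2022} count samples for $N_E=1$. For any $N_E\le H^2R/\epsilon$, a clipped run attains exactly the rate \eqref{eq:claim}. An unclipped run does so if also $S\le H^2R/\epsilon$.

The proof sums \eqref{eq:eb} along the greedy episodes. The only difficulty is to replace $\hP_k$ by $P$. A bound valid for all functions gives the case $\chi=1$. With clipping, $W_k^h$ decreases in $k$, so its level sets at a fixed height are nested and are described by one ordering of the states. A union bound over orderings costs $\log S!$, and we pay this once for all $SA$ pairs together.

\subsection{Other Conventions at Unvisited States}\label{sec:filled}

\citet{metelli2023} let $\hat\pi^E$ be uniform at unvisited states. Every recovered reward then makes all actions optimal there, so \eqref{c1} requires exploration. Our lemmas cover this case if we enlarge the bonus using
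\[
b_k(x)=\min\bigl(1,\;4HS\,\ell(N_k(x))/N_k(x)\bigr).
\]

\begin{proposition}[Filled Estimates]\label{prop:filled}
Replace the zero rows of $\hat\pi^E$ and $\hP_k$ by arbitrary distributions. Consider a safeguarded, unclipped run with bonus $C_k^h+HR\,b_k$ that stops at the first $k\ge0$ with $W_k^0(s_0)\le\epsilon/4$. Then the conclusion of Theorem~\ref{thm:stop} holds with $\chi=1$.
\end{proposition}

\section{Conclusion}

The correctness guarantee of AceIRL follows from one explicit reward function. Its stopping time is a separate matter: the stated rate fails for the full algorithm, and greedy episodes with clipping restore it. We have not determined whether clipping is needed when $S>H^2R/\epsilon$. The union bound over orderings uses nothing about IRL, and it may help in analyzing other model-based methods with monotone value estimates.

\begin{thebibliography}{99}\small
\bibitem[Azar et~al.(2017)]{azar2017} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017.
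\bibitem[Cover and Thomas(2006)]{cover2006} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem[Fiechter(1994)]{fiechter1994} C.-N. Fiechter. Efficient reinforcement learning. In \emph{COLT}, 1994.
\bibitem[Foster et~al.(2021)]{foster2021} D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Kaufmann et~al.(2021)]{kaufmann2021} E.~Kaufmann, P.~M\'enard, O.~Darwiche Domingues, A.~Jonsson, E.~Leurent, and M.~Valko. Adaptive reward-free exploration. In \emph{ALT}, 2021. arXiv:2006.06294.
\bibitem[Lindner et~al.(2022)]{lindner2022} D.~Lindner, A.~Krause, and G.~Ramponi. Active exploration for inverse reinforcement learning. In \emph{NeurIPS}, 2022. arXiv:2207.08645.
\bibitem[M\'enard et~al.(2021)]{menard2021} P.~M\'enard, O.~Darwiche Domingues, A.~Jonsson, E.~Kaufmann, E.~Leurent, and M.~Valko. Fast active learning for pure exploration in reinforcement learning. In \emph{ICML}, 2021.
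\bibitem[Metelli et~al.(2021)]{metelli2021} A.~M. Metelli, G.~Ramponi, A.~Concetti, and M.~Restelli. Provably efficient learning of transferable rewards. In \emph{ICML}, 2021.
\bibitem[Metelli et~al.(2023)]{metelli2023} A.~M. Metelli, F.~Lazzati, and M.~Restelli. Towards theoretical understanding of inverse reinforcement learning. In \emph{ICML}, 2023. arXiv:2304.12966.
\bibitem[Ng et~al.(1999)]{ng1999} A.~Y. Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{ICML}, 1999.
\bibitem[Ng and Russell(2000)]{ng2000} A.~Y. Ng and S.~Russell. Algorithms for inverse reinforcement learning. In \emph{ICML}, 2000.
\bibitem[Zhang et~al.(2024)]{zhang2024} Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du. Settling the sample complexity of online reinforcement learning. In \emph{COLT}, 2024. arXiv:2307.13586.
\bibitem[Zhao et~al.(2024)]{zhao2024} L.~Zhao, M.~Wang, and Y.~Bai. Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective. In \emph{ICML}, 2024. arXiv:2312.00054.
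\end{thebibliography}

\appendix

\section{Overview of Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$n_k^h(x)$, $N_k(x)$ & visits to $x=(s,a)$ at step $h$, and at all steps\\
$C_k^h$, $E_k^h$, $W_k^h$ & bonus, error bound, and its maximum over actions\\
$N_E$, $m$ & episodes, and greedy episodes, per iteration\\
$\gamma$, $\lambda$ & $1+1/H$ and $H^2R/\epsilon$\\
$(y)_+$ & $\max(y,0)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Correctness}

\begin{proof}[Proof of Lemma~\ref{lem:prescribe}]
Let $\rho(s,a)\in[0,1]$ be the row sums and let $v_h=(1-h/H)R$. Set
\[
r_h(s,a)=v_h-\rho(s,a)\,v_{h+1}-\tfrac RH\ind{a\notin B_h(s)}.
\]
This lies in $[0,R]$ because $v_h-v_{h+1}=R/H$. We have $V^{*,H}=0=v_H$. If $V^{*,h+1}\equiv v_{h+1}$, then $Q^{*,h}(s,a)=v_h-\frac RH\ind{a\notin B_h(s)}$. So $V^{*,h}\equiv v_h$, and the maximizers are exactly $B_h(s)$.
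\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
With probability one, the support of $\hat\pi^E$ is always contained in that of $\pi^E$. Given $r\in\cR$, let $B_h(s)$ be the optimal actions of $\cM\cup r$, and apply Lemma~\ref{lem:prescribe} in $\hM$ to obtain $\hat r$. The sets $B_h(s)$ contain the support of $\pi^E$, so $\hat r\in\hR$. Moreover $\Pi^*_{\hM\cup\hat r}=\Pi^*_{\cM\cup r}$, and $d_r$ vanishes on this set. Thus the left-hand side of \eqref{c1} is zero. For \eqref{c2}, take $r\equiv0$, which lies in $\cR$ and has $d_r\equiv0$.
\end{proof}

\subsection{Counting and Concentration}

We use three standard facts.
\begin{itemize}
\item (Azuma--Hoeffding.) A sum of $n$ martingale differences, each conditionally confined to an interval of length one, exceeds $t\ge0$ with probability at most $e^{-2t^2/n}$.
\item The empirical distribution $\hat p$ of $n$ independent draws from a distribution $p$ on $S$ points satisfies $\Pr(\mathrm{KL}(\hat p\|p)>t)\le(n+1)^Se^{-nt}$ \citep[Theorem~11.2.1]{cover2006}.
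\item $\sum_s(\sqrt{\hat p(s)}-\sqrt{p(s)})^2\le\mathrm{KL}(\hat p\|p)$. This follows from $-\log y\ge1-y$ with $y=\sqrt{p(s)/\hat p(s)}$.
\end{itemize}

We may draw in advance, independently for each $x$, an i.i.d.\ sequence from $P(\cdot|x)$, and reveal its next entry at each visit to $x$. Let $\hat p_{x,n}$ be the empirical distribution of the first $n$ entries. Then $\hP_k(\cdot|x)=\hat p_{x,N_k(x)}$ whenever $N_k(x)\ge1$.

Fix an integer $T\ge1$, and let a safeguarded run continue for $T$ iterations regardless of its stopping test. These contain $K=mT$ greedy episodes and at most $\bar n=2HK$ samples. Put $L=\ell(\bar n)$. Let $x_j^h=(s_j^h,a_j^h)$ be the pair at step $h$ of the $j$-th greedy episode. On any other quantity, a subscript $j$ denotes its value at the start of the iteration containing that episode.

\begin{lemma}[Counting]\label{lem:count}
For every function $w\ge0$ on $\cS\times\cA$ and every $h$,
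\[
\sum_{j=1}^K\min\Bigl(1,\sqrt{w(x_j^h)/n_j^h(x_j^h)}\Bigr)\le mSA+2\sqrt{K\textstyle\sum_xw(x)}.
\]
Moreover, $\sum_{j,h}b_j(x_j^h)\le H(mSA+4S^2AL^2)$.
\end{lemma}

\begin{proof}
Suppose that $x$ has $K_x$ greedy visits at step $h$. At the $i$-th of them, $n_j^h(x)\ge i-m$. So $x$ contributes at most $m+\sum_{i\le K_x}\sqrt{w(x)/i}\le m+2\sqrt{K_xw(x)}$. Summing over $x$ and applying Cauchy--Schwarz gives the first bound. Similarly, at the $i$-th greedy visit to $x$ at any step, $N_j(x)\ge i-mH$. So $x$ contributes at most $mH+4HSL\sum_{i\le KH}1/i\le mH+4HSL^2$ to the second sum.
\end{proof}

The next lemma handles unclipped runs.

\begin{lemma}[Arbitrary Functions]\label{lem:all}
With probability at least $1-\delta/2$, for all $k$ and all $f:\cS\to[0,1]$,
\[
\hP_kf\le\gamma Pf+b_k\qquad\text{and}\qquad Pf\le\gamma\hP_kf+b_k.
\]
\end{lemma}

\begin{proof}
Since $n+1\le e^{\ell(n)}$, the event $\mathrm{KL}(\hat p_{x,n}\|P(\cdot|x))>2S\ell(n)/n$ has probability at most $e^{-\ell(n)}$. These probabilities sum to less than $\delta/2$ over all $x$ and $n\ge1$. Suppose that none of the events occurs. Apply $u^2\le\gamma v^2+(1+H)(u-v)^2$ to $\sqrt{\hat p_{x,n}(s')}$ and $\sqrt{P(s'|x)}$, in either order. Multiply by $f(s')$ and sum over $s'$. The last term contributes at most $(1+H)\,2S\ell(n)/n\le4HS\ell(n)/n$. This proves both claims where $b_k(x)<1$, and they are trivial where $b_k(x)=1$.
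\end{proof}

For clipped runs, we use the following lemma instead.

\begin{lemma}[Decreasing Functions]\label{lem:monotone}
With probability at least $1-\delta/2$, for all $h$ and all sequences $f_1\ge\dots\ge f_K$ of functions $\cS\to[0,1]$,
\[
\sum_{j=1}^K\bigl((\hP_j-P)f_j(x_j^h)\bigr)_+\le mSA+4\sqrt{SAKL}.
\]
\end{lemma}

\begin{proof}
For an ordering $\sigma$ of $\cS$, let
\[
Z_\sigma(x)=\max_{1\le n\le\bar n}\ \max_{I}\ n\bigl(\hat p_{x,n}(I)-P(I|x)\bigr)_+^2,
\]
where $I$ ranges over the $S$ nonempty initial segments of $\sigma$. Each variable $Y$ in this maximum has $\Pr(Y>t)\le e^{-2t}$, so $\mathbb Ee^Y\le2$. Hence $\mathbb Ee^{Z_\sigma(x)}\le2S\bar n\le e^L$. For fixed $\sigma$, the variables $Z_\sigma(x)$ are independent across $x$. Markov's inequality and $S!\le e^{SL}$ give
\[
\Pr\Bigl(\exists\sigma:\ \sum_xZ_\sigma(x)>3SAL\Bigr)\le S!\,e^{-2SAL}\le e^{-L}\le\delta/2.
\]
Suppose that this event does not occur, and fix $u\in[0,1]$. The sets $I_j=\{s:f_j(s)>u\}$ are nested, so they are initial segments, possibly empty, of a single ordering $\sigma$. Using $N_j\ge n_j^h$ and Lemma~\ref{lem:count},
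\[
\sum_j\bigl(\hP_j(I_j|x_j^h)-P(I_j|x_j^h)\bigr)_+
\le\sum_j\min\Bigl(1,\sqrt{Z_\sigma(x_j^h)/n_j^h(x_j^h)}\Bigr)
\le mSA+2\sqrt{3SAKL}.
\]
Now integrate over $u$, using $f_j=\int_0^1\ind{f_j>u}\,du$ and the convexity of $(\cdot)_+$.
\end{proof}

\subsection{Sample Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:stop}]
Theorem~\ref{thm:correct} gives \eqref{c1} and \eqref{c2}, so it remains to bound $\tau$. Let $f_j^h=W_j^h/(HR)$, which has values in $[0,1]$, and define
\[
G_h=\sum_{j=1}^Kf_j^h(s_j^h),\qquad
D_h=\sum_{j=1}^K\bigl((\hP_j-\gamma P)f_j^{h+1}(x_j^h)\bigr)_+.
\]

\emph{Before stopping, $G_0$ is large.} An average over actions is at most the maximum, so induction gives $\hat E_k^h\le E_k^h$, with or without clipping. Thus $\epsilon_k\le W_k^0(s_0)$ for $k\ge1$. Also $W_0^0(s_0)=HR>\epsilon/4$. Therefore $\tau\ge T$ implies $G_0>K\epsilon/(4HR)$.

\emph{The recursion.} The function $f_j^{h+1}$ is determined before episode $j$. By Azuma--Hoeffding, with probability at least $1-He^{-L}\ge1-\delta/2$,
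\[
\sum_jPf_j^{h+1}(x_j^h)\le G_{h+1}+\sqrt{KL/2}\qquad\text{for all }h.
\]
Since $a_j^h$ is greedy, $W_j^h(s_j^h)=E_j^h(x_j^h)\le C_j^h(x_j^h)+\hP_jW_j^{h+1}(x_j^h)$. Divide by $HR$, sum over $j$, and bound the bonuses by Lemma~\ref{lem:count} with $w\equiv8L$:
\begin{align*}
G_h&\le mSA+2\sqrt{8SAKL}+D_h+\gamma\bigl(G_{h+1}+\sqrt{KL/2}\bigr)\\
&\le\gamma G_{h+1}+mSA+8\sqrt{SAKL}+D_h.
\end{align*}
As $G_H=0$ and $\gamma^H\le e$, we obtain
\begin{equation}\label{eq:unrolled}
G_0\le e\Bigl(HmSA+8H\sqrt{SAKL}+\sum_hD_h\Bigr).
\end{equation}

\emph{The model error.} Without clipping, Lemmas~\ref{lem:all} and~\ref{lem:count} give
\[
\sum_hD_h\le\sum_{j,h}b_j(x_j^h)\le H(mSA+4S^2AL^2).
\]
With clipping, $f_j^{h+1}$ is nonincreasing in $j$, so Lemma~\ref{lem:monotone} and $\gamma\ge1$ give $D_h\le mSA+4\sqrt{SAKL}$ for all $h$. In each case the bound holds with probability at least $1-\delta/2$.

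\emph{Choosing $T$.} We have shown that, with probability at least $1-\delta$, the inequality $\tau\ge T$ implies
\[
K<4e\lambda\bigl(2mSA+12\sqrt{SAKL}+4\chi S^2AL^2\bigr).
\]
Here $\lambda=H^2R/\epsilon\ge1$, and $L$ is logarithmic in $K$. So this inequality fails for some deterministic $T$ with $K=mT=\tO(\lambda^2SA+\lambda SA(m+\chi S))$. For that choice, $\tau<T$ and $n_\tau\le2HK$, which is the stated bound.
\end{proof}

\subsection{Late Stopping}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $n_1,n_2$ be the current counts of the two actions, and let $c(n)=\min(1,\sqrt{8\ell(n)/n})$, a nonincreasing function. For $k\ge1$ we have $\epsilon_k=\max(c(n_1),c(n_2))$ and $\hat\Pi_k=\{\pi:\pi(2)\le10\epsilon_k\}$. The target $\epsilon$ enters only the stopping test, so we can consider one infinite run for all $\epsilon$. If either count stays bounded, then $\tau=\infty$ for all small $\epsilon$. Assume therefore that both counts diverge.

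In late iterations the caps are inactive, and $w=10\epsilon_{k-1}$ tends to zero. Rule \eqref{eq:ace} then chooses the probability $p$ of action $2$ to minimize
\[
\max_{0\le q\le w}\left[(1-q)\sqrt{\frac{8\ell(n_1)}{n_1+N_E(1-p)}}+q\sqrt{\frac{8\ell(n_2)}{n_2+N_Ep}}\,\right].
\]
Let $g(n)=\sqrt{\ell(n)}\,n^{-3/2}$, a decreasing function. In late iterations, the derivative of the bracket in $p$ is at least $\sqrt2N_E\bigl(g(n_1)/2-wg(n_2)\bigr)$, for all $p\in[0,1]$ and $q\le w$. If this is positive, then $p=0$ is the only minimizer. So action $2$ can be played only if
\[
g(n_1)\le2w\,g(n_2).
\]
Since $2w<1$, this forces $n_1>n_2$, and hence $w\le10c(n_2-N_E)=n_2^{-1/2+o(1)}$. Substituting gives $n_1^{-3/2}\le n_2^{-2+o(1)}$, that is, $n_1\ge n_2^{4/3-o(1)}$.

For small $\epsilon$, stopping requires $c(n_2)\le\epsilon/4$, so $n_2\ge128/\epsilon^2$. The last iteration that plays action $2$ before stopping therefore starts with $n_2\ge128/\epsilon^2-N_E$. At that point $n_1\ge\epsilon^{-8/3+o(1)}$.
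\end{proof}

In this example, $\hat r$ is exactly feasible and its only nonzero advantage is $-1$. Under any exploration rule, both counts are at least $128/\epsilon^2$ at stopping. One iteration changes them by at most $N_E$, so $\epsilon_{\tau-1}\le(1+o(1))\epsilon/4$. The second term of \eqref{eq:claim}, restricted to nonzero advantages, would thus be $\tO(1)$, whereas $n_\tau\ge256/\epsilon^2$.

\subsection{Filled Estimates}

\begin{proof}[Proof of Proposition~\ref{prop:filled}]
Lemma~\ref{lem:all} still holds, because $b_k=1$ on the filled rows of $\hP_k$. The larger bonus adds $\sum_{j,h}b_j(x_j^h)$ inside the parentheses in \eqref{eq:unrolled}. This sum was already our bound on $\sum_hD_h$, so the bound on $n_\tau$ changes only by a constant factor. Condition \eqref{c2} holds with $r\equiv0$, as before.

For \eqref{c1}, work at time $\tau$ on the event of Lemma~\ref{lem:all}, and fix $r\in\cR$. Let $B_h(s)$ be the optimal actions of $\cM\cup r$ if $(h,s)$ has been visited, and all of $\cA$ otherwise. Lemma~\ref{lem:prescribe} gives $\hat r\in\hR$ with these optimal actions in $\hM$. For $\hat\pi\in\Pi^*_{\hM\cup\hat r}$, let $\Delta^h=Q^{*,h}-Q^{\hat\pi,h}$ and $U^h=V^{*,h}-V^{\hat\pi,h}$, computed in $\cM\cup r$. Both have values in $[0,(H-h)R]$.

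We show by backward induction, starting from $U^H=0$, that $\Delta^h\le\gamma^{H-h}E_\tau^h$ and $U^h\le\gamma^{H-h}W_\tau^h$. Lemma~\ref{lem:all} gives
\[
\Delta^h=PU^{h+1}\le\gamma\hP_\tau U^{h+1}+HR\,b_\tau\le\gamma^{H-h}\bigl(\hP_\tau W_\tau^{h+1}+HR\,b_\tau\bigr).
\]
Together with $\Delta^h\le(H-h)R$, this proves the first claim. If $(h,s)$ has been visited, then $\hat\pi$ plays only optimal actions there, so $U^h(s)\le\max_a\Delta^h(s,a)$. Otherwise $W_\tau^h(s)=(H-h)R\ge U^h(s)$. This proves the second claim. Finally, $d_r(\hat\pi)\le e\,W_\tau^0(s_0)\le e\epsilon/4<\epsilon$.
\end{proof}

\end{document}
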